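# Conjugate gradient complexity without memory: a randomly scaled one-step preconditioner for convex quadratic minimization

Claude

*Autonomous unpublished manuscript*

**Abstract** A truncated Newton method discards its Krylov subspace at every outer iteration. We ask whether, with a bounded number of inner iterations, it can keep the square-root dependence on the condition number $\kappa$ which is typical of the Conjugate Gradient method. For deterministic rules that are continuous and scale invariant the answer is negative: with $s$ inner iterations, order $(\kappa/s)\log(1/\epsilon)$ matrix–vector products are needed on some convex quadratic. This covers the preconditioners of Fasano and Roma (Comput Optim Appl 65:399–429, 2016), when the number of inner iterations is fixed. We then draw at random the scaling parameter of the simplest of those preconditioners. The outcome is a steplength rule for steepest descent which uses one product per iteration, no spectral bounds and no data from previous iterations. On every strictly convex quadratic with Hessian $A$ it decreases the objective at each step. Its expected objective gap after $k$ steps is at most $\frac43e^{-ck/\sqrt\kappa}$ times the initial one, and at most $C\|A\|\,\|z_0-z^*\|^2/k^2$. Both orders are optimal for Krylov-subspace methods. For strongly convex functions with a bounded continuous Hessian, a linesearch version converges globally and attains the square-root rate locally. All results assume exact arithmetic. The constants $c$ and $C$ are absolute, but the values we obtain are far from practical.

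**Keywords** Preconditioners · Truncated Newton methods · Restarted Krylov-subspace methods · Random steplengths · Worst-case complexity

## 1 Introduction

We consider the minimization of
$$f(z)=\tfrac12 z^TAz-b^Tz,\qquad A\in\mathbb R^{n\times n},\tag{1.1}$$
where $A$ is symmetric positive definite, has condition number $\kappa$, and is available only through its products with vectors. Problem (1.1) also describes the local behaviour of a Truncated Newton method on a strongly convex function. Such a method performs a few inner iterations, moves to a new point and starts afresh.

The uninterrupted Conjugate Gradient (CG) method needs $O(\sqrt\kappa\log(1/\epsilon))$ products to reduce the error by a factor $\epsilon$. If it is restarted after a fixed number of steps, its worst-case cost is proportional to $\kappa$. The dynamics of these restarts have been studied from [1,8] to the recent paper [6].

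Fasano and Roma [7] use the first inner iterations to build a preconditioner $M_h^\sharp(a,\delta)$, which is then applied to the *same* Newton equation. They report gains over the unpreconditioned scheme, and a strong dependence on $\delta$. On the quadratic problem TESTQUAD, for instance, passing from $\delta=1$ to $\delta=100$ reduces the inner iterations from 42,766 to 4853, with fewer than four of them per outer iteration on average.

Yet the preconditioned iterates lie in the Krylov subspace over which plain CG already minimizes the model. For a given number of inner iterations, a gain over plain CG can only come from the effect of the step on later outer iterations. This suggests the following question.

*Can a method which performs a bounded number of products per outer iteration, and retains nothing but the current point, be as fast as the uninterrupted CG?*

Several ways of accelerating steepest descent on (1.1) are known.

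- Chebyshev steplengths [16,9] follow a schedule built from bounds on the spectrum.
- Inverse steplengths with the arcsine distribution attain the Chebyshev rate asymptotically [14,11,2]. Independent samples require bounds on both extreme eigenvalues, and individual steps may greatly increase $f$. The bounds can be estimated during the run [17], provided that the estimates are stored.
- The Barzilai–Borwein method [4] uses the previous iterate.
- Random relaxation of the exact steplength, introduced in [15], is the closest in spirit to our proposal. It is monotone and needs neither memory nor bounds. However, the guarantees we are aware of for relaxed steplengths are linear in $\kappa$ (see [5]).

For general smooth strongly convex functions, steplength choices give global bounds with an exponent of $\kappa$ close to $0.78$ [3,18]. Those results are not comparable with ours.

We give two answers to the question. No continuous, scale invariant, deterministic rule is accelerated (Theorem 3.1). On the other hand, *one* inner iteration suffices if $\delta$ is drawn from a suitable distribution, which depends only on the angle between the gradient $g$ and $Ag$. The resulting method matches the two classical worst-case bounds of the CG on (1.1), in expectation and up to absolute constants, with no extra logarithmic factor (Theorem 4.3). To the best of our knowledge, this was not known for any method without memory and without spectral bounds.

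Section 2 recalls the preconditioners of [7]. Section 3 contains the negative result and the definition of the random rule. The main theorem is in Sect. 4, and Sect. 5 deals with nonquadratic functions. Conclusions follow in Sect. 6, and the longest proof is in the Appendix.

We denote by $\lambda_1$ and $\lambda_n$ the extreme eigenvalues of $A$, by $z^*$ the minimizer of $f$, and we set $f^*=f(z^*)$. For $I\subset\mathbb R$, $g_I$ is the orthogonal projection of $g$ onto the span of the eigenvectors with eigenvalues in $I$. The norm is Euclidean, and $\mathcal K_j=\mathrm{span}\{g,Ag,\dots,A^{j-1}g\}$. Arithmetic is exact throughout.

## 2 Preliminaries

Let $g=Az-b\ne0$. After $h$ steps, the Lanczos process started at $u_1=g/\|g\|$ gives
$$AR_h=R_hT_h+\rho_{h+1}u_{h+1}e_h^T,$$
where $T_h$ is tridiagonal and $R_{h+1}=(R_h\mid u_{h+1})$ has orthonormal columns. The preconditioners of [7] are
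$$M_h^\sharp(a,\delta)=I_n-R_{h+1}R_{h+1}^T+R_{h+1}\begin{pmatrix}\delta^2T_h&ae_h\\ ae_h^T&1\end{pmatrix}^{-1}R_{h+1}^T .$$
By Theorem 4.3 of [7], they are positive definite when
$$|a|<|\delta|\,(e_h^TT_h^{-1}e_h)^{-1/2}.\tag{2.1}$$

The single product $Ag$ provides the moments $m_j=g^TA^jg$ for $j=0,1,2$, and hence
$$t=\frac{m_1}{m_0},\qquad \theta=\frac{m_2}{m_1},\qquad r=\frac{\theta}{t}.\tag{2.2}$$
Here $T_1=t$ and $r=1+\rho_2^2/t^2$. Along $-g$, the steplength $1/t$ minimizes $f$, while $1/\theta$ minimizes the norm of the gradient. For $h=1$ and $a=0$ we have
$$M_1^\sharp(0,\delta)=I_n-u_1u_1^T+\frac{u_1u_1^T}{\delta^2t},\qquad M_1^\sharp(0,\delta)\,g=\frac{g}{\delta^2t}.\tag{2.3}$$

We measure the error by $\mathcal E(g)=g^TA^{-1}g=2(f(z)-f^*)$, and we write $\mathcal E_I(g)=\mathcal E(g_I)$. The Cauchy–Schwarz inequality gives
$$\lambda_1\le \frac{m_0}{\mathcal E(g)}\le t\le\theta\le\lambda_n.\tag{2.4}$$

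## 3 Motivations for a random choice of the parameter

The *weights* of $g$ are the numbers $w_i=\|g_{\{\mu_i\}}\|^2/\|g\|^2$, where the $\mu_i$ are the distinct eigenvalues of $A$. They determine all the Lanczos coefficients.

By a *continuous $s$-step rule* we mean an iteration $z^+=z+d(g)$ with the following two properties:

- $d(g)=-\psi_w(A)g$, where $\psi_w$ is a polynomial of degree less than $s$ which depends on $g$ only through its weights $w$;
- the map $d$ is continuous on $\mathbb R^n\setminus\{0\}$.

Such a rule is deterministic, has no memory, and is invariant under the scaling of $g$.

**Theorem 3.1** *Let $s\ge1$, $\kappa>1$ and $n\geq s+1$. There is a matrix $A$ with condition number $\kappa$ such that every continuous $s$-step rule has a starting point $z_0\neq z^*$ for which*
$$f(z_k)-f^*\ \ge\ \exp\Big(-\frac{4s^2k}{\kappa-1}\Big)\,(f(z_0)-f^*),\qquad k\ge0 .$$

*Proof* Let the distinct eigenvalues $\mu_0,\dots,\mu_s$ be the extreme points of the Chebyshev polynomial of degree $s$ for $[1,\kappa]$. Let $v_0,\dots,v_s$ be corresponding unit eigenvectors. Put $\cosh x=(\kappa+1)/(\kappa-1)$, so that $x^2/2\le 2/(\kappa-1)$. By alternation, every polynomial $P$ of degree at most $s$ with $P(0)=1$ satisfies
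$$\max_iP(\mu_i)^2\ \ge\ \cosh(sx)^{-2}\ \ge\ e^{-s^2x^2}\ \geq\ e^{-4s^2/(\kappa-1)}.\tag{3.1}$$

We use a perturbation argument which is standard in nonlinear Perron–Frobenius theory [12]. For $w$ in the unit simplex, let $g(w)=\sum_i\sqrt{w_i}\,v_i$ and $P_w(\lambda)=1-\lambda\psi_w(\lambda)$. The squared components of the next gradient are $G_i(w)=w_iP_w(\mu_i)^2$, and they are continuous in $w$.

Given $\zeta>0$, apply Brouwer's theorem to the map which normalizes the vector $(G_i(w)+\zeta)_i$. We obtain $w^\zeta$ and $c_\zeta>0$ such that
$$G_i(w^\zeta)+\zeta=c_\zeta w_i^\zeta\quad\text{for all } i.$$
Hence $w_i^\zeta>0$ and $c_\zeta\ge P_{w^\zeta}(\mu_i)^2$ for all $i$. Let $\zeta\to0$ along a subsequence on which $w^\zeta$ converges. By (3.1), the limit satisfies $G(w)=c\,w$ with $c\ge e^{-4s^2/(\kappa-1)}$.

If $g_0=g(w)$, all the gradients have the weights $w$, and each iteration multiplies $\mathcal E$ by $c$. □

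Thus, at $s$ products per iteration, these rules need at least $\frac{\kappa-1}{4s}\log(1/\epsilon)$ products in the worst case. The next result shows that no continuous tuning of $(a,\delta)$ avoids this bound.

**Proposition 3.2** *Let $1\le h\le s$, and let $a,\delta$ be continuous functions of $T_h$ satisfying (2.1). Apply $h$ CG iterations to $Ad=-g$, starting from $d=0$. From the resulting point, perform $s-h$ CG iterations preconditioned by $M_h^\sharp(a,\delta)$. Stop earlier only if the residual vanishes. Then $z^+=z+d$ is a continuous $s$-step rule.*

*Proof* The range of $M_h^\sharp(a,\delta)-I_n$ lies in $\mathcal K_{h+1}$, so the $j$-th inner iterate lies in $\mathcal K_j$. Two vectors with the same weights differ by a positive factor and by an orthogonal matrix commuting with $A$. The procedure is equivariant under both transformations, so the polynomial may be taken to depend only on the weights.

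Fix $\bar g\neq0$. The computed quantities are continuous at $\bar g$ up to the first inner iteration, if any, at which the residual for $\bar g$ vanishes. If there is such an iteration, then for $g$ close to $\bar g$ the $A$-norm of the inner error is small there. It does not increase afterwards. Hence $d(g)\to-A^{-1}\bar g=d(\bar g)$. □

Theorem 3.1 does not cover discontinuous rules, such as the one in the experiments of [7], where a truncation test decides the number of inner iterations. We keep continuity and give up determinism instead.

Let $\eta=10^{-4}$. At each iteration, draw new independent numbers $U,W$, uniformly in $(0,1)$, and set
$$Y=\max\Big\{1,\ \min\big\{(\eta/U)^2,\ r\,e^{1-1/W}\big\}\Big\},\qquad \delta^2=\frac{4r}{7Y}.\tag{3.2}$$
The preconditioner is applied once, to the gradient. By (2.3), the step is
$$d=-M_1^\sharp(0,\delta)\,g=-\alpha g,\qquad \alpha=\frac{7Y}{4\theta}.\tag{3.3}$$

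Since $1\le Y\le r$, on problem (1.1) we have
$$\frac{7}{4\theta}\le\alpha\le\frac{7}{4t},\qquad f(z+d)=f(z)-\alpha m_0+\frac{\alpha^2m_1}2\le f(z)-\frac{\alpha}{8}\|g\|^2.\tag{3.4}$$
Table 1 states the method for a general function. By (3.4), on problem (1.1) its linesearch always accepts $\beta_k=1$.

**Table 1** The linesearch method with random $\delta$

| For $k=0,1,\dots$ |
|---|
| 1. Compute $g_k=\nabla f(z_k)$, and stop if $g_k=0$. |
| 2. Compute $\nabla^2f(z_k)g_k$ and the corresponding quantities (2.2). |
| 3. Draw $U,W$, and compute $d_k=-\alpha_kg_k$ by (3.2)–(3.3). |
| 4. Take the largest $\beta_k\in\{1,\frac12,\frac14,\dots\}$ with $f(z_k+\beta_kd_k)\le f(z_k)+\frac1{16}\beta_kg_k^Td_k$. |
| 5. Set $z_{k+1}=z_k+\beta_kd_k$. |

If $U$ and $W$ are frozen at any values, (3.3) is a continuous one-step rule, and it is slow by Theorem 3.1. The acceleration proved below is therefore due to their resampling.

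## 4 Structural properties of the random rule

The tail $\mathbb P((\eta/U)^2>y)=\eta y^{-1/2}$ imitates the long steps of the arcsine distribution used in [14,11,2]. That distribution needs the two ends of the spectrum. In (3.2)–(3.3) they are replaced by $t$ and $\theta$.

The danger is that $\theta$ may fall far below its earlier values, so that the steps amplify components which had already been damped. The over-relaxation factor $7/4$ prevents this: the gradient itself retains, up to a constant factor, the largest value of $\theta$ met so far. A related settling of the Rayleigh quotients under constant over-relaxation is observed in [5]. The next lemma allows arbitrarily long steps.

**Lemma 4.1** *Let $g_0\ne0$ and $g_{k+1}=(I_n-\alpha_kA)g_k$, where $\alpha_k\ge 7/(4\theta_k)$ and $\theta_k$ is the value of $\theta$ at $g_k$. Then*
$$\theta_k\ge\frac1{25}\max_{j\le k}\theta_j\qquad\text{for all }k.$$

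*Proof* No gradient vanishes, since $g_{k+1}=0$ would imply $\alpha_k\theta_k=1$. Fix $k$, let $j\le k$ attain the maximum, and scale $A$ so that $\theta_j=1$. Then $\alpha_i\ge7/4$ for $j\le i\le k$. Define
$$S_1=\|A^{1/2}g_{(0,2/7)}\|^2,\qquad S_2=\|A^{1/2}g_{[2/7,6/7)}\|^2,\qquad S_3=\|Ag_{[6/7,\infty)}\|^2.$$
These quantities satisfy
$$S_1+S_2\le m_1\le S_1+S_2+\tfrac76S_3,\qquad S_3\le m_2\le\tfrac27S_1+\tfrac67S_2+S_3.\tag{4.1}$$
We claim that, from iteration $j$ to iteration $k$,
$$S_2\le7S_3,\qquad S_1\le16S_3.\tag{4.2}$$

At iteration $j$ we have $m_1=m_2$. Thus (4.1) gives $5S_1+S_2\le7S_3$, which implies (4.2).

Assume (4.2) at iteration $i$, and let $\chi=\frac67\alpha_i-1\ge\frac12$. The factor $|1-\alpha_i\lambda|$ is at least $\chi$ on $[6/7,\infty)$. It is at most $\chi$ on $[2/7,6/7)$, and at most $\max\{1,\chi\}$ on $(0,2/7)$. Hence the first inequality in (4.2) is preserved. If $\chi\ge1$, so is the second.

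If $\chi<1$, then $\alpha_i<7/3$, so that $\theta_i>3/4$. By (4.1),
$$\tfrac34(S_1+S_2)\le\tfrac27S_1+\tfrac67S_2+S_3 .$$
Therefore $13S_1\le3S_2+28S_3\le49S_3$, and $S_1\le4S_3$. The step does not increase $S_1$, and it divides $S_3$ by at most $4$. This proves (4.2).

Finally, (4.1) and (4.2) give $m_1\le25S_3\le25m_2$ at iteration $k$. □

In the rest of this section the iterates are generated by (3.2)–(3.3) on problem (1.1). We set
$$N(\epsilon)=\min\{k:\ \mathcal E(g_k)\le\epsilon\}.$$
The central estimate bounds the time needed to halve the error. It allows us to ignore small eigenvalues which carry little of the error.

**Proposition 4.2** *There is an absolute constant $C_0\ge1$ with the following property. Let $\epsilon,\lambda_*>0$, and suppose that $\mathcal E_{(0,\lambda_*)}(g_0)\le\epsilon/64$. Then*

(i) *$\mathcal E_{(0,\lambda_*)}(g_k)\le\epsilon/64$ for all $k\le N(\epsilon)$;*

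(ii) *if also $\mathcal E(g_0)\le2\epsilon$, then $\mathbb E\,N(\epsilon)\le C_0\sqrt{\lambda_n/\lambda_*}$.*

*Proof* See the Appendix. □

**Theorem 4.3** *There are absolute constants $c,C>0$ such that the following holds for every $n$, every problem (1.1) and every $z_0$. The rule (3.2)–(3.3) never increases $f$, and*

(a) *for all $k\ge0$,*
$$\mathbb E\,[f(z_k)-f^*]\le\tfrac43\,e^{-ck/\sqrt\kappa}\,(f(z_0)-f^*);$$

(b) *for $0<\epsilon<1$, the expected number of products needed to reduce $f-f^*$ by the factor $\epsilon$ is at most $C\sqrt\kappa\,\lceil\log_2(1/\epsilon)\rceil$;*

(c) *for all $k\ge1$,*
$$\mathbb E\,[f(z_k)-f^*]\le C\,\frac{\lambda_n\|z_0-z^*\|^2}{k^2}.$$

*Proof* We may assume $z_0\ne z^*$. Monotonicity follows from (3.4). The gradients form a time-homogeneous Markov chain, so Proposition 4.2 may be applied from any stopping time.

With $\lambda_*=\lambda_1$, it shows that the expected time to halve $\mathcal E$ is at most $C_0\sqrt\kappa$, from any point. This gives (b).

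Let $\bar k=\lceil2C_0\sqrt\kappa\rceil$. By Markov's inequality, $\mathcal E$ is halved within $\bar k$ iterations with probability at least $1/2$. Since $\mathcal E$ never increases,
$$\mathbb E\,\mathcal E(g_{\bar k})\le\tfrac34\,\mathcal E(g_0).\tag{4.3}$$
Hence $\mathbb E\,\mathcal E(g_k)\le(3/4)^{\lfloor k/\bar k\rfloor}\mathcal E(g_0)$, and (a) follows.

For (c), let $D=\|z_0-z^*\|$. If $\epsilon\ge\lambda_nD^2$, then $N(\epsilon)=0$. Otherwise take $\lambda_*=\epsilon/(64D^2)$, so that $\mathcal E_{(0,\lambda_*)}(g_0)\le\lambda_*D^2=\epsilon/64$.

By item (i), item (ii) applies at every iteration $k$ with $N(2\epsilon)\le k<N(\epsilon)$. From each such iteration, the expected remaining time is at most
$$Q_\epsilon=8C_0\sqrt{\lambda_nD^2/\epsilon}\ \ge1 .$$
Repeated use of Markov's inequality gives
$$\mathbb P\big(N(\epsilon)-N(2\epsilon)>j\lceil2Q_\epsilon\rceil\big)\le2^{-j},\qquad j\geq 0.$$
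Thus the $L^3$ norm of $N(\epsilon)-N(2\epsilon)$ is at most an absolute multiple of $Q_\epsilon$. Summing over $\epsilon,2\epsilon,4\epsilon,\dots$ by Minkowski's inequality, we obtain
$$\big(\mathbb E\,N(\epsilon)^3\big)^{1/3}\le C'\sqrt{\lambda_nD^2/\epsilon}$$
for an absolute constant $C'$.

Put $\epsilon_k=C'^2\lambda_nD^2/k^2$. By monotonicity,
$$\mathbb P(\mathcal E(g_k)>\epsilon)=\mathbb P(N(\epsilon)>k)\le\min\{1,(\epsilon_k/\epsilon)^{3/2}\}.$$
Integration over $\epsilon>0$ gives $\mathbb E\,\mathcal E(g_k)\le3\epsilon_k$. □

*Remark 4.4* Uniformly in $n$, the orders in Theorem 4.3 cannot be improved by any method whose iterates satisfy $z_k\in z_0+\mathcal K_k$, with or without memory (see [10, Sect. 3.1] and [13, Sect. 2.1]). Item (c) does not involve $\lambda_1$. It also holds for positive semidefinite $A$ with $b$ in its range, since the gradients remain in that range.

## 5 Some additional features

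Since the rule has no schedule to restart and no estimates to update, it can be used unchanged when the Hessian varies. If the method of Table 1 stops, we set all later iterates equal to $z^*$.

**Theorem 5.1** *Let $f$ be twice continuously differentiable, with $\mu I_n\preceq\nabla^2f(z)\preceq LI_n$ for all $z$ and some $\mu>0$. Let $\kappa_*$ be the condition number of $\nabla^2f(z^*)$. For every $z_0$, the method of Table 1 converges to $z^*$, whatever random numbers are drawn. Moreover, there is a nonrandom index $k_0$, depending on $f$ and $z_0$, such that for $k\ge k_0$ the unit step is accepted and*
$$\mathbb E\,[f(z_k)-f^*]\le\tfrac54\,e^{-c'(k-k_0)/\sqrt{\kappa_*}}\,(f(z_0)-f^*),$$
*where $c'>0$ is an absolute constant.*

*Proof* We have $7/(4L)\le\alpha_k\le7/(4\mu)$. The linesearch test holds whenever $\beta_k\alpha_k\le1/L$, so the accepted step satisfies $\beta_k\alpha_k\ge1/(2L)$. Therefore
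$$f(z_{k+1})-f^*\le f(z_k)-f^*-\frac{\|g_k\|^2}{32L}\le\Big(1-\frac{\mu}{16L}\Big)(f(z_k)-f^*).$$
Thus $z_k\to z^*$ uniformly with respect to the random numbers. All the terms $o(\cdot)$ below are uniform in the same sense.

By Taylor's theorem and (3.4),
$$f(z_k+d_k)\le f(z_k)-\tfrac18\alpha_k\|g_k\|^2+o(\|g_k\|^2),$$
so the unit step is eventually accepted.

Let $A=\nabla^2f(z^*)$, and let $\Psi(g;U,W)=(I_n-\alpha A)g$ be the gradient update of (3.2)–(3.3) for this matrix. The number $Y$ is 1-Lipschitz in $r$. The numbers $t$ and $\theta$ are smooth functions of the matrix and of $g/\|g\|$. Hence
$$g_{k+1}=\Psi(g_k;U_k,W_k)+o(\|g_k\|).$$
Furthermore, $\Psi$ is homogeneous in $g$ and Lipschitz on the unit sphere. It is therefore Lipschitz in $g$ on $\mathbb R^n$, with a constant independent of $U$ and $W$.

Let $\bar k$ be as in (4.3), with $\kappa=\kappa_*$. Let $\tilde g$ be obtained from $g_k$ by $\bar k$ applications of $\Psi$, using the same random numbers as the method. Then $g_{k+\bar k}=\tilde g+o(\|g_k\|)$. We also have $2(f(z)-f^*)=(1+o(1))\,\mathcal E(\nabla f(z))$ as $z\to z^*$. By (4.3), for all $k$ beyond a nonrandom index,
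$$\mathbb E\,[f(z_{k+\bar k})-f^*\mid z_k]\le\tfrac45\,(f(z_k)-f^*).$$
Iterating this inequality and using monotonicity completes the proof. □

The acceleration in Theorem 5.1 is local. We give no accelerated bound on $k_0$.

## 6 Conclusions

On convex quadratics, the worst-case complexity of the CG can be attained without momentum, a schedule, or knowledge of the spectrum. One Lanczos step and a random value of the parameter $\delta$ of [7] suffice, and the objective decreases at every iteration. A continuous, scale invariant, deterministic rule with a fixed number of inner iterations cannot do the same.

These are complexity results. The constant $C_0$ produced by our proof is astronomically large, we report no numerical experiments, and we make no claim about practical efficiency. Good constants, a finite precision analysis and global bounds for nonquadratic functions are left open.

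## Appendix

The next lemma estimates the effect of one random step on a narrow spectral interval. The power law in (3.2) is nearly neutral for a small fractional moment. The random cutoff $re^{1-1/W}$ supplies a strict decrease.

**Lemma A.1** *Let $\ell\ge1$, $p=1/(500\ell^2)$, $\tau=p^2$ and $K(x)=(|1-x|+\tau x)^p$. Let $0<\sigma\le3/4$ and $r\ge1$ satisfy $\sigma r\le2^{\ell+1}$, and let $Y$ be given by (3.2). Then $\mathbb E\,K(\sigma Y)\le1$. If also $\sigma r\ge1/40$, then*
$$\mathbb E\,K(\sigma Y)\le1-\frac{\eta\,p\sqrt\sigma}{25\,\ell^2}.$$

*Proof* Define
$$F(y)=\frac1p\int_0^yK'(x)\,x^{-1/2}\,dx,\qquad Z=\frac1W-1,\qquad R=\max\{1,re^{-Z}\}.$$
We have $1\le Y\le R$, and $\mathbb P(Y>y\mid W)=\eta y^{-1/2}$ for $1\le y<R$. Hence
$$\mathbb E[K(\sigma Y)\mid W]=K(\sigma)+\eta p\sqrt\sigma\,\big(F(\sigma R)-F(\sigma)\big).$$

On $[0,1]$ put $\Delta(x)=1-(1-\tau)x$, so that $-K'/p=(1-\tau)\Delta^{p-1}$. This quantity is at least $1/2$ on $[0,1]$, and at most $4$ on $[0,3/4]$. It follows that
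$$F(y)\le-\sqrt y\qquad\text{for }0\le y\le1,\tag{A.1}$$
and that $K(\sigma)\le1-p\sigma/2$ and $-F(\sigma)\le8\sqrt\sigma$. Since $8\eta<1/2$, we get
$$\mathbb E\,K(\sigma Y)\le1+\eta p\sqrt\sigma\ \mathbb E\,F(\sigma R).\tag{A.2}$$

On $[1,\infty)$ the function $F$ increases. To bound its limit, substitute $x\mapsto1/x$ in the integral over $[1,\infty)$:
$$F(\infty)=\int_0^1\Big[(1+\tau)(1+\tau-x)^{p-1}x^{-p}-(1-\tau)\Delta^{p-1}\Big]x^{-1/2}\,dx .$$
Now $1+\tau-x\ge\Delta$ and $\Delta^{p-1}\le1/\Delta$. Also $\Delta\ge\max\{1-x,\tau\}\geq\sqrt{\tau(1-x)}$. Therefore
$$F(\infty)\le(1+\tau)\int_0^1\frac{x^{-p}-1}{(1-x)\sqrt x}\,dx+2\sqrt\tau\int_0^1\frac{dx}{\sqrt{x(1-x)}}.$$
The second integral equals $\pi$. Expanding $1/(1-x)$, the first equals
$$\sum_{j\ge0}\frac{p}{(j+\frac12-p)(j+\frac12)}\le\frac{\pi^2p}{2(1-2p)}.$$
Together with (A.1), this gives
$$F(y)\le12p=0.024/\ell^2\qquad\text{for all }y\geq0.\tag{A.3}$$

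Suppose first that $\sigma r\le1$. Then $\sigma R\le1$, and $R\ge r/e$ with probability at least $1/2$. By (A.1), $\mathbb EF(\sigma R)\le-\frac12\sqrt{\sigma r/e}$. This is negative, and it is below $-1/25$ when $\sigma r\ge1/40$.

Suppose now that $\sigma r>1$, and put $y_0=\log(\sigma r)\le1.4\,\ell$. Since $\mathbb P(Z>y)=1/(1+y)$, the event $y_0\le Z\le y_0+1$ has probability
$$\frac1{(1+y_0)(2+y_0)}\ge\frac1{8.2\,\ell^2}.$$
On this event $1/e\le\sigma R\le1$. By (A.1) and (A.3),
$$\mathbb EF(\sigma R)\le\frac{0.024}{\ell^2}-\frac{e^{-1/2}}{8.2\,\ell^2}\le-\frac1{25\,\ell^2}.$$
In both cases the result follows from (A.2). □

*Proof of Proposition 4.2* Scaling $A$ or $g$ does not change $Y$ or $\alpha A$. We may therefore assume $\lambda_*=\epsilon=1$, and also $\mathcal E(g_0)>1$. We write $N=N(1)$ and $g^+=(I_n-\alpha A)g$.

*Step 1: the eigenvalues below 1.* Suppose that $\mathcal E(g)>1$ and $\mathcal E_{(0,1)}(g)\le1/64$. Both $m_0$ and $m_1$ are at least $\mathcal E_{[1,\infty)}(g)\ge\frac{63}{64}\mathcal E(g)$. Using (2.4), we obtain
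$$t\ge\tfrac{63}{64},\qquad m_1\ge\tfrac12,\qquad \|A^{1/2}g_{(0,1)}\|^2\le\tfrac1{64}\le\tfrac1{32}m_1.\tag{A.4}$$
By (3.4) we have $\alpha\le16/9$, so $|1-\alpha\lambda|\le1$ for $0<\lambda<1$. Item (i) follows by induction, and (A.4) holds at every iteration $k<N$.

From now on we assume $\mathcal E(g_0)\le2$, so that $\mathcal E(g_k)\le2$ for all $k$.

*Step 2: a potential function.* For each integer $\ell\ge1$, set
$$p_\ell=\frac1{500\ell^2},\qquad \phi_\ell=\ell^42^{-\ell/4}.$$
Divide $[2^{\ell-1},2^\ell)$ into $p_\ell^{-2}$ equal half-open intervals, called *cells of level $\ell$*. The sum of $\phi_\ell$ over all the cells is the finite absolute constant $\Phi=500^2\sum_\ell\ell^82^{-\ell/4}$.

Let $\gamma=10^{-7}\eta$. For an integer power $B$ of two, define
$$V_B(g)=\sum_{J\subset[1,B)}\phi_\ell\,\mathcal E_J(g)^{p_\ell/2}+\frac{\gamma}{\sqrt B}\Big(B\,\|g_{[B,\infty)}\|^2\Big)^{1/20}.\tag{A.5}$$
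The sum runs over the cells, and $\ell$ is the level of $J$. It is empty if $B\le1$.

*Step 3: the expected decrease.* Let $g=g_k$ with $k<N$, and suppose that
$$\tfrac{64}{25}B\le\theta<128B.\tag{A.6}$$
We prove that, conditionally on the past,
$$\mathbb E\,V_B(g^+)\le V_B(g)-\frac{\gamma\eta}{5\sqrt B}.\tag{A.7}$$

Consider a cell $J\subset[1,B)$ of level $\ell$, with left endpoint $\xi$, and put $\sigma=7\xi/(4\theta)$. For $\lambda\in J$ we have $0\le\lambda-\xi\le p_\ell^2\xi$. Since $\alpha\xi=\sigma Y$,
$$|1-\alpha\lambda|\le|1-\sigma Y|+p_\ell^2\,\sigma Y .$$
With $K$ as in Lemma A.1, this gives
$$\mathcal E_J(g^+)^{p_\ell/2}\le K(\sigma Y)\,\mathcal E_J(g)^{p_\ell/2}.\tag{A.8}$$
By (A.6) we have $\sigma\le3/4$, and by (A.4) we have $\sigma r=7\xi/(4t)\le2^{\ell+1}$. Thus Lemma A.1 applies, and no term of the sum in (A.5) increases in expectation.

For the last term of (A.5), let $v=\|g_{[B,\infty)}\|$ and $v^+=\|g^+_{[B,\infty)}\|$. Then
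$$v^+\le v+\alpha\sqrt{m_2}=v+\tfrac74Y\sqrt{m_1/\theta},\qquad Bv^2\le m_1.\tag{A.9}$$
We have $Y=1$ when $U\ge\eta$, and $Y\le(\eta/U)^2$ otherwise. In particular,
$$\mathbb E\big[(3Y)^{1/10}\,\mathbf 1_{U<\eta}\big]\le\tfrac54\,3^{1/10}\eta\le1.4\,\eta.\tag{A.10}$$
We distinguish two cases.

*Case 1: $\|A^{1/2}g_{[B,\infty)}\|^2\ge\frac{15}{16}m_1$.* The Cauchy–Schwarz inequality gives $\frac{15}{16}m_1\le v\sqrt{m_2}$, that is, $\sqrt{m_1/\theta}\le\frac{16}{15}v$. By (A.9), this implies $v^+\le3Yv$. By (A.4) and (A.6), it also implies $Bv^2\ge2^{-9}$.

If $U\ge\eta$, then $\alpha=7/(4\theta)$, and
$$(v^+)^2\le v^2-\tfrac{15}{8}\alpha m_1+\alpha^2m_2=v^2-\frac{7m_1}{32\,\theta}\le\Big(1-\frac7{4096}\Big)v^2 .$$
The last inequality uses $m_1\ge Bv^2$ and $\theta<128B$. Since $(1-7/4096)^{1/20}\le1-0.85\,\eta$, (A.10) yields
$$\mathbb E\,(v^+)^{1/10}\le\big[(1-\eta)(1-0.85\,\eta)+1.4\,\eta\big]v^{1/10}\le(1-0.4\,\eta)\,v^{1/10}.$$
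As $(Bv^2)^{1/20}\ge1/2$, inequality (A.7) follows.

*Case 2: $\|A^{1/2}g_{(0,B)}\|^2>\frac1{16}m_1$.* The eigenvalues below $t/32$ contribute at most $tm_0/32=m_1/32$ to $m_1$. By (A.4), the same bound holds for those below $1$. Hence the interval $I=[\max\{1,t/32\},B)$ contributes more than $m_1/32$.

For some $\ell\ge1$, the set $I\cap[2^{\ell-1},2^\ell)$ therefore contributes at least $2^{-\ell}m_1/32$. Let $\mathcal J$ be the family of cells of level $\ell$ which meet $I$. They lie in $[1,B)$, and
$$2\ \ge\ \sum_{J\in\mathcal J}\mathcal E_J(g)\ \ge\ 4^{-\ell}\,2^{-\ell}\,\frac{m_1}{32}\ \ge\ 2^{-3\ell-6}.$$
This has two consequences, the second by subadditivity of $x\mapsto x^{p_\ell/2}$:
$$m_1\le2^{3\ell+6},\qquad \sum_{J\in\mathcal J}\mathcal E_J(g)^{p_\ell/2}\ge2^{-(3\ell+6)p_\ell/2}\ge\tfrac12.\tag{A.11}$$

Every cell of $\mathcal J$ has $\xi\ge t/64$, so that $\sigma r\ge1/40$. By (A.6), it also has $\sqrt\sigma\ge2^{\ell/2}/(13\sqrt B)$. By (A.8), (A.11) and Lemma A.1, the sum in (A.5) decreases in expectation by at least
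$$\ell^42^{-\ell/4}\cdot\frac{\eta}{25\cdot500\,\ell^4}\cdot\frac{2^{\ell/2}}{13\sqrt B}\cdot\frac12\ \ge\ \frac{8\gamma\,2^{\ell/4}}{\sqrt B}.$$

On the other hand, (A.9) and $B\le\theta$ give $\sqrt B\,v^+\le3Y\sqrt{m_1}$. By (A.10) we have $\mathbb E(3Y)^{1/10}\le2$, and by (A.11) we have $m_1^{1/20}\le2\cdot2^{\ell/4}$. Thus the expected new value of the last term of (A.5) is at most $4\gamma\,2^{\ell/4}/\sqrt B$. The net decrease is at least $4\gamma/\sqrt B$, and (A.7) follows again.

*Step 4: summation.* Let $B_k$ be the power of two such that
$$64B_k\le\max_{j\le k}\theta_j<128B_k .$$
This quantity is used only in the analysis. By Lemma 4.1, the pair $(B_k,\theta_k)$ satisfies (A.6). The sequence $B_k$ is nondecreasing, and $2^{-7}\le B_k\le\lambda_n$ by (2.4) and (A.4).

Put $X_k=V_{B_k}(g_k)$. Since $\mathcal E(g_k)\le2$, each term of the sum in (A.5) is at most $2\phi_\ell$. By (2.4) we also have $\|g_k\|^2\le2\theta_k<256B_k$. Hence the last term of $X_k$ is at most $2\gamma B_k^{-2/5}$.

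Write $X_{k+1}=V_{B_k}(g_{k+1})+\Gamma_k$. If $B_{k+1}=B_k$, then $\Gamma_k=0$. Otherwise
$$\Gamma_k\le2\sum_{J\subset[B_k,B_{k+1})}\phi_\ell+2\gamma B_{k+1}^{-2/5}.$$
Each cell and each power of two is counted at most once in these bounds and in the corresponding bound for $X_0$. Along every trajectory, therefore,
$$X_0+\sum_k\max\{\Gamma_k,0\}\ \le\ C_1:=2\Phi+2\gamma\sum_{i\ge-7}2^{-2i/5}.$$

Summing (A.7) over the iterations before $\min\{k,N\}$, we obtain
$$0\le\mathbb E\,X_{\min\{k,N\}}\le C_1-\frac{\gamma\eta}{5\sqrt{\lambda_n}}\ \mathbb E\min\{k,N\}.$$
Letting $k\to\infty$ proves item (ii), with $C_0=5C_1/(\gamma\eta)$. □
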